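# Sign Patterns of Inverses and Principal Pivot Transforms of Copositive Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sign patterns of the inverses of strictly copositive matrices, and of elementwise positive symmetric matrices, are characterized. They can be recognized in polynomial time, whereas the corresponding problem for copositive matrices is co-NP-hard. For principal pivot transforms with a positive definite pivot, the possible sign patterns are determined in all three copositivity classes. Among tests that read only the signs of one such transform, Väliaho's test for strict copositivity is best possible. His other two tests are strengthened to best possible ones.

## 1. INTRODUCTION

Väliaho [14] gave finite criteria for copositive, copositive-plus, and strictly copositive matrices. His inner criteria use the signs in the inverse of a principal submatrix. His outer criteria use the signs in the table obtained by pivoting on a positive definite principal submatrix. We study how far a test based on the signs of a single inverse, or a single table, can be improved. This amounts to asking which sign patterns occur in each class.

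Three restrictions on the inverse of a strictly copositive matrix are found in [14, Theorems 3.4, 3.5, 5.5]. It has no nonpositive column; it has no nonnegative column with a zero diagonal element; and, if its order is at most three, its diagonal is not zero. We complete these to a characterization by three obstructions, called splits, bottlenecks, and nets (Theorem 4.2). The third restriction fails for order four, but through principal submatrices it yields obstructions of every odd order $\geqslant 3$, namely the nets. The main work is to prove that nothing further is needed.

The closest earlier results concern inverses of positive or nonnegative matrices without symmetry [4, 6, 7], and inverses of nonnegative positive definite matrices [3, 12, 13]. We obtain the symmetric counterpart of the theorem of Fiedler and Grone [4], and the nets account exactly for the difference between the two (Theorem 4.1 and Remark 4.1).

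For tables with a positive definite pivot we find the best possible sign test in each class (Theorem 4.4). The three outer tests of [14] are the cases in which a certain chain of rows has length one. The last section treats computational complexity and gives a sharp lower bound for the number of nonzero elements in a zero-diagonal inverse of a strictly copositive matrix.

## 2. PRELIMINARIES

Our notation follows [14]. Put $V=\{1,\dots,n\}$. We write $A_{RS}$ for the submatrix of $A$ with rows $R$ and columns $S$, and $R+i$, $R-i$ for $R\cup\{i\}$, $R\setminus\{i\}$. The coordinate vectors are $e_i$, and $e$ is a vector of ones. Matrix inequalities are elementwise, a *positive* matrix is one with $A>0$, and pd means positive definite. Matrices are real unless otherwise stated.

A symmetric matrix $A$ is *copositive* if $x^TAx\geqslant0$ for all $x\geqslant0$. It is *copositive-plus* (*strictly copositive*) if, in addition, equality occurs only when $Ax=0$ (only when $x=0$). The last two classes have the same nonsingular members. The strictly copositive matrices form an open set of symmetric matrices. A vacuous matrix has determinant one and belongs to all the classes considered. By [14, Theorem 3.2],

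$$A\text{ copositive},\quad x\geqslant0,\quad x^TAx=0\quad\Rightarrow\quad Ax\geqslant0. \tag{2.1}$$

Let $A=A^T$, let $A_{RR}$ be nonsingular, and put $S=V\setminus R$. The *principal pivot transform*, or *table*, $C=\mathscr P_RA$ is given by

$$C_{RR}=A_{RR}^{-1},\qquad C_{SR}=-C_{RS}^T=A_{SR}A_{RR}^{-1},\qquad C_{SS}=A_{SS}-A_{SR}A_{RR}^{-1}A_{RS}.$$

Every matrix $C$ with these symmetries and with $C_{RR}$ nonsingular is the table of a unique symmetric $A$, which depends continuously on $C$. If $y=Ax$ and $w=x_R+C_{SR}^Tx_S$, then

$$y_R=C_{RR}^{-1}w,\qquad y_S=C_{SR}y_R+C_{SS}x_S,\qquad x^TAx=w^TC_{RR}^{-1}w+x_S^TC_{SS}x_S. \tag{2.2}$$

A *sign pattern* is a matrix with elements in $\{-1,0,1\}$. A *realization* of a symmetric pattern $\Sigma=[\sigma_{ij}]$ is a symmetric matrix $B$ with $\operatorname{sgn}B=\Sigma$. The *graph* of $\Sigma$, or of $B$, has vertex set $V$ and an edge $ij$ whenever $\sigma_{ij}\ne0$. Loops count as edges and as odd cycles. A set $T$ is *independent* if it contains no edge, and $N(T)$ denotes the set of its neighbors. The *components* of $\Sigma$ are its principal submatrices on the connected components of the graph.

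A matrix is *supported on* a graph $G$ if it vanishes at all nonedges. We let $L(G)$ be the linear space of symmetric matrices $B$ supported on $G$ with $Be=0$.

The *term rank* of a matrix is the largest number of nonzero elements lying in distinct rows and columns. By König's theorem [2], the term rank of an $m\times m$ matrix is

$$m-\max\,(|I|+|J|-m), \tag{2.3}$$

where the maximum is over all zero submatrices $I\times J$, vacuous ones included. If $I\times J$ is a zero submatrix of a symmetric pattern of order $m$, then $K=I\cap J$ is independent and has no neighbor in $I\cup J$. Hence

$$|I|+|J|-m\leqslant|K|-|N(K)|. \tag{2.4}$$

We also need Rado's theorem [11]: finitely many subspaces have linearly independent representatives if and only if, for every $h$, the sum of any $h$ of them has dimension at least $h$. We often use the fact that finitely many nonzero polynomials on a linear space are simultaneously nonzero on a dense set. The following result is standard.

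**THEOREM 2.1.** *Let $X$ be the symmetric matrix having independent indeterminates on the edges of a graph and zeros elsewhere. The rank of every submatrix of $X$ equals its term rank.*

*Proof.* A nonzero term of a minor $\det X_{IJ}$ corresponds to a system of disjoint directed cycles and directed paths, the paths leading from $I\setminus J$ to $J\setminus I$. The monomial determines this system up to reversal of cycles. Reversing a cycle does not change the sign of the term, so no cancellation occurs. ∎

## 3. BASIC THEORY

**DEFINITION 3.1.** A *split* of a symmetric pattern $\Sigma$ is a nonzero vector $d\in\{-1,0,1\}^n$ such that

$$\sigma_{ij}(d_i+d_j)\geqslant0\qquad\text{for all }i,j. \tag{3.1}$$

**REMARK 3.1.** Grouping the indices according as $d_i=1,0,-1$ brings a pattern with a split to the form

$$\begin{bmatrix}\geqslant0&\geqslant0&*\\ \geqslant0&*&\leqslant0\\ *&\leqslant0&\leqslant0\end{bmatrix}.$$

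A nonpositive column is the case $d=-e_i$. If a real vector $d\ne0$ satisfies (3.1), then $\operatorname{sgn}d$ is a split, because the sign function is odd and nondecreasing.

**DEFINITION 3.2.** A nonempty independent set $T$ is a *bottleneck* if $|N(T)|\leqslant|T|$, and is *tight* if $|N(T)|=|T|+1$.

**DEFINITION 3.3.** A *net* of a graph is a partition of its vertices into sets $N_1,N_2,N_3,T_1,T_2,T_3$, the $T_a$ possibly empty, such that

(i) $|N_a|=|T_a|+1$ for $a=1,2,3$;

(ii) every edge joins some $N_a$ either to $T_a$ or to an $N_b$ with $b\ne a$.

When all the $T_a$ are empty, a net describes a $3\times3$ matrix with zero diagonal. Nets will be detected by means of the following notion.

**DEFINITION 3.4.** A three-element set $J\subset V$ is a *forbidden triple* of $\Sigma$ if, with $W=V\setminus J$, the pattern $\Sigma_{WW}$ has full term rank, while $\Sigma_{W+j,W+j}$ has full term rank for no $j\in J$.

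We begin with necessary conditions.

**THEOREM 3.1.** *Let $B$ be the inverse of a strictly copositive matrix $A$, and let column $p$ of $B$ be nonnegative. Then $b_{pp}>0$, and deleting row and column $p$ of $B$ leaves the inverse of a strictly copositive matrix.*

*Proof.* Put $u=Be_p\geqslant0$ and $W=V-p$. Then $b_{pp}=u^TAu>0$. Since $a_{pp}>0$, the matrix $B_{WW}$ is nonsingular, and its inverse is the Schur complement of $a_{pp}$ in $A$. Thus

$$x_W^TB_{WW}^{-1}x_W=\min_{x_p\in\mathbb R}x^TAx.$$

Let $0\ne x_W\geqslant0$. If $x_p\geqslant0$, then $x^TAx>0$. If $x_p<0$, then $z=x-(x_p/b_{pp})u\geqslant0$, and $Au=e_p$ gives

$$x^TAx=z^TAz+x_p^2/b_{pp}>0.\qquad∎$$

**THEOREM 3.2.** *Let $B$ be the inverse of a strictly copositive matrix $A$, and let $\Sigma=\operatorname{sgn}B$. Then $\Sigma$ has*

(i) *no bottleneck;*

(ii) *no forbidden triple;*

(iii) *no net;*

(iv) *no split, provided that every row of $B$ contains a negative element.*

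*Proof.* (i): Let $T$ be a bottleneck. The columns $T$ of $B$ are linearly independent and vanish outside $N(T)$. Hence $|N(T)|=|T|$, and for $j\in N(T)$ we have $e_j=By$ with $y$ vanishing outside $T$. Then $a_{jj}=y_j=0$, which is impossible.

(ii): Let $J$ and $W$ be as in Definition 3.4. By Theorem 2.1 and the openness of strict copositivity, we may perturb $B$ within its pattern so that $\det B_{WW}\ne0$. Jacobi's identity gives

$$\det A_{JJ}=\frac{\det B_{WW}}{\det B}\ne0,\qquad \det A_{J-j,J-j}=\frac{\det B_{W+j,W+j}}{\det B}=0\quad(j\in J).$$

This contradicts [14, Theorem 5.5]. Indeed, scale $A_{JJ}$ to have unit diagonal. Its off-diagonal elements are then $\pm1$, and strict copositivity excludes $-1$. So $A_{JJ}$ has rank one.

(iii): Given a net, choose $j_a\in N_a$, and put $J=\{j_1,j_2,j_3\}$ and $W=V\setminus J$. By (i) and Hall's theorem, $T_a$ can be matched onto $N_a-j_a$. Therefore $\Sigma_{WW}$ has full term rank. If $\{a,b,c\}=\{1,2,3\}$, the rows $N_a\cup T_b\cup T_c$ of $\Sigma_{W+j_a,W+j_a}$ vanish outside the columns $T_a\cup(N_b-j_b)\cup(N_c-j_c)$, of which there is one fewer. So $J$ is a forbidden triple, contrary to (ii).

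(iv): Let $d$ be a split. If $d\geqslant0$, every row $i$ with $d_i=1$ is nonnegative. Hence $d$ has a negative component, and there is an $r>0$ with $d^Tr<0$. We use the scaling property of strictly copositive matrices due to Marshall and Olkin [9]. The function $\frac12x^TAx-\sum r_i\log x_i$ tends to infinity at infinity and at the boundary of the orthant, so it has a minimum point $x>0$. There $y=Ax$ satisfies $x_iy_i=r_i$, whence $y>0$. Since $x=By$,

$$2d^Tr=\sum_{i,j}(d_i+d_j)b_{ij}y_iy_j\geqslant0,$$

a contradiction. ∎

We turn to the tools for the converse. A pattern of order $n\geqslant2$ is *fully indecomposable* if it has no zero submatrix $I\times J$ with $I,J\ne\varnothing$ and $|I|+|J|\geqslant n$.

**THEOREM 3.3.** *Let $G$ be connected and have no bottleneck, and let $X$ be the matrix of Theorem 2.1. Then $X$ is nonsingular, and $X^{-1}$ has no zero element.*

*Proof.* Suppose that $I\times J$ is a zero submatrix with $I,J\ne\varnothing$ and $|I|+|J|\geqslant n$. By (2.4), $I\cap J$ is empty, since otherwise it is a bottleneck. But then $I$ and $J$ partition $V$ and disconnect $G$. So no such submatrix exists. By (2.3) and Theorem 2.1, all minors of $X$ of orders $n$ and $n-1$ are nonzero. ∎

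**REMARK 3.2.** A bottleneck $T$ gives the zero submatrix $T\times(V\setminus N(T))$. Together with the preceding proof, this shows that a symmetric pattern of order $n\geqslant2$ is fully indecomposable if and only if its graph is connected and has no bottleneck.

The next theorem is the key step. Graphs without bottlenecks are known in matching theory as 2-bicritical, and contraction of tight sets is a familiar device there [8]. Adjacency matrices of signed graphs whose null space is spanned by a nowhere zero vector are studied in [1]; here the weights are arbitrary.

**THEOREM 3.4.** *If $G$ is connected and has no bottleneck and no net, then $L(G)$ contains a matrix of rank $n-1$.*

*Proof.* It suffices to find a complex symmetric matrix $B$, supported on $G$, whose null space is spanned by a vector $u$ with no zero component. Indeed, $\operatorname{diag}(u)B\operatorname{diag}(u)$ then has rank $n-1$ and lies in the complexification of $L(G)$. Thus some minor of order $n-1$ does not vanish identically on $L(G)$.

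We use induction on $n$. For $n=1$ take $B=0$. For $n\geqslant2$ there are two cases.

*Case 1: $G$ has no tight set.* Then

$$|N(T)|\geqslant|T|+2\quad\text{for every nonempty independent }T. \tag{3.2}$$

Choose a vertex $p$ such that $G-p$ is connected, for instance a leaf of a spanning tree. Put $S=N(p)-p\ne\varnothing$ and $W=V\setminus(S+p)$. By (3.2), $G-p$ has no bottleneck. Theorems 2.1 and 3.3 provide a nonsingular real symmetric $X$, supported on $G-p$, such that $X^{-1}$ has no zero element and the rank of $X_{WW}$ is the term rank of the pattern of $G$ on $W$. For a complex vector $b$ vanishing outside $S$, the matrix

$$B=\begin{bmatrix}b^TX^{-1}b&b^T\\ b&X\end{bmatrix}$$

has its null space spanned by $(1,-X^{-1}b)$. Each component of $X^{-1}b$ is a nonzero linear form in $b_S$. If $p$ has a loop, any $b$ at which none of these forms vanishes will do.

If $p$ has no loop, we need in addition $b_S^TQb_S=0$, where $Q=(X^{-1})_{SS}$. We show that $\operatorname{rank}Q\geqslant3$. For every independent $K\subset W$, possibly empty, the set $K+p$ is independent. Thus (3.2) gives

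$$|S|+|N(K)\cap W|\geqslant|K|+3.$$

By (2.3) and (2.4), applied on $W$, the nullity of $X_{WW}$ is at most $|S|-3$. If $Qb_S=0$, then $y=X^{-1}b$ vanishes on $S$ and satisfies $X_{WW}y_W=0$. So the nullity of $Q$ is also at most $|S|-3$, as claimed.

A quadratic form of rank at least three is irreducible over $\mathbb C$, so it divides no product of nonzero linear forms. By the Nullstellensatz, it has a zero $b_S$ at which no component of $X^{-1}b$ vanishes. This settles Case 1.

*Case 2: $G$ has a tight set.* Let $T$ be a minimal tight set, and put $N=N(T)$. Form $G'$ from $G-T$ by identifying all the vertices of $N$ to one vertex $\nu$. An edge within $N$ becomes a loop at $\nu$. The graph $G'$ is connected and smaller than $G$. We proceed in four steps.

(a) *$G'$ has no bottleneck and no net.* Let $T'\ne\varnothing$ be independent in $G'$, and let $N'$ be its set of neighbors there.

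If $\nu\notin T'$, then $T\cup T'$ is independent in $G$ and is not a bottleneck, whence $|N(T')\setminus N|\geqslant|T'|$. If $N(T')$ meets $N$, then $N'$ contains $\nu$ as well; otherwise $N'=N(T')$. In both cases $|N'|>|T'|$.

If $\nu\in T'$, then $(T'-\nu)\cup N$ is independent in $G$. It has $|T'|+|T|$ elements, and its neighbors lie in $N'\cup T$. Again $|N'|>|T'|$.

Suppose that $G'$ has a net, with $\nu$ in one of the sets $N_a,T_a$. Replace $\nu$ by $N$ in that set, and add $T$ to the other one. Since $\nu$ has no loop, the result is a net of $G$, a contradiction.

(b) *There is a symmetric $F$, supported on $G-T$, such that $Fe$ is nonzero, vanishes outside $N$, and has sum zero.* On a connected graph, the row-sum vectors of the symmetric matrices supported on it form the orthogonal complement of

$$\{\alpha:\alpha_i+\alpha_j=0\text{ on all edges }ij\}.$$

Thus they are arbitrary if the graph is not bipartite. If it is bipartite, the only restriction is that the sums over the two sides be equal.

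Every component $D$ of $G-T$ meets $N$. So the row-sum vectors vanishing outside $N$ form a space of dimension $\sum_D\delta_D$, where $\delta_D=|D\cap N|-1$ if $D$ is bipartite, and $\delta_D=|D\cap N|$ otherwise.

Suppose that (b) fails. Then $\sum_D\delta_D\leqslant1$. Call $D$ *ordinary* if $\delta_D=0$. Such a component is bipartite and has just one vertex in $N$. Let $D^+$ be the side containing that vertex, and $D^-$ the other side. Since $N(D^-)\subset D^+$ in $G$, we have $|D^+|\geqslant|D^-|+1$, also when $D^-$ is empty. Taking unions over the $k$ ordinary components, put

$$T_3=\bigcup D^+,\qquad N_3=T\cup\bigcup D^-.$$

Then $T_3$ is independent, $N(T_3)\subset N_3$, and

$$|T_3|\geqslant|N_3|-|T|+k. \tag{3.3}$$

If $k\geqslant|T|$, then $T_3$ is a bottleneck. Hence $k\leqslant|T|-1=|N|-2$. It follows that $k=|T|-1$, and that the one remaining component is bipartite and contains exactly two vertices $j_1,j_2$ of $N$. These lie on opposite sides, since otherwise $e_{j_1}-e_{j_2}$ would be a row-sum vector as required in (b). Let the sides be $D_1\ni j_1$ and $D_2\ni j_2$.

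Since neither $D_1-j_1$ nor $D_2-j_2$ is a bottleneck, $|D_1|=|D_2|$. Moreover, $|N_3|=|T_3|+1$. If $k>0$, this follows from (3.3) because $T_3$ is not a bottleneck; if $k=0$, it holds because $|T|=1$. Now the sets

$$N_1=D_1,\qquad T_1=D_2-j_2,\qquad N_2=\{j_2\},\qquad T_2=\varnothing,$$

together with $N_3$ and $T_3$, form a net of $G$. This contradiction proves (b).

(c) *Choice of the blocks.* Let $P$ be the $0$–$1$ matrix of the identification, with rows indexed by $V\setminus T$ and columns by the vertices of $G'$. Consider the linear space of symmetric $F$ supported on $G-T$ with $P^TFe=0$. The map $F\mapsto P^TFP$ carries this space onto $L(G')$, since each edge of $G'$ comes from an edge of $G-T$. By (a), the induction hypothesis, and (b), we can choose $F$ in this space so that both

$$P^TFP\text{ has nullity one}\qquad\text{and}\qquad\rho:=(Fe)_N\ne0.$$

For $i\in T$, let $E_i$ consist of the vectors in $\mathbb R^N$ that have sum zero and vanish outside $N(i)$. Let $\varnothing\ne I\subset T$, and divide $I$ into classes $I_c$ according to the components of the bipartite graph between $I$ and $N(I)$. Then

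$$\dim\sum_{i\in I}E_i=\sum_c\bigl(|N(I_c)|-1\bigr).$$

This is at least $|I|$, and by the minimality of $T$ it is at least $|I|+1$ when $I\ne T$. By Rado's theorem the $E_i$ have independent representatives, and this remains true if any one $E_t$ is replaced by the line through $\rho$.

We may therefore choose a $T\times N$ matrix $M$, with row $i$ in $E_i$, whose rows are independent and remain so when any one of them is replaced by $\rho$. The rows form a basis of the vectors of sum zero in $\mathbb R^N$. Hence $\rho=-M^Tz$ for some $z$, and no component of $z$ is zero.

(d) *Completion.* Extend $M$ by zero columns to a $T\times(V\setminus T)$ matrix $\hat M$, and put

$$B=\begin{bmatrix}F&\hat M^T\\ \hat M&0\end{bmatrix}.$$

This matrix is supported on $G$ and annihilates $(e,z)$. Let $(v,w)$ be any null vector. From $Mv_N=0$ we see that $v$ is constant on $N$, so $v=Pv'$. Since $\hat MP=0$, multiplying $Fv+\hat M^Tw=0$ by $P^T$ gives $P^TFPv'=0$. Hence $v=\lambda e$. Then $M^T(w-\lambda z)=0$, and so $w=\lambda z$. ∎

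The passage from zero row sums to a positive inverse follows an idea of [4].

**THEOREM 3.5.** *Let $B$ and $E$ be symmetric, let the null space of $B$ be spanned by $e$, and let $e^TEe>0$. Then $(B+\varepsilon E)^{-1}$ exists and is positive for all small $\varepsilon>0$.*

*Proof.* We have $\operatorname{adj}B=c\,ee^T$ with $c\ne0$, and $\det(B+\varepsilon E)=\varepsilon c\,e^TEe+O(\varepsilon^2)$. Hence $\varepsilon(B+\varepsilon E)^{-1}\to ee^T/(e^TEe)$ as $\varepsilon\to0$. ∎

## 4. CRITERIA FOR SIGN PATTERNS

We now prove the main results, first for inverses and then for tables.

**THEOREM 4.1.** *A symmetric sign pattern $\Sigma$ of order $n\geqslant2$ is the pattern of the inverse of a positive symmetric matrix if and only if its graph is connected and it has no split, no bottleneck, and no net.*

*Proof.* *Sufficiency*: Let $G$ be the graph of $\Sigma$. By Remark 3.1, no real $d\ne0$ satisfies (3.1). By Stiemke's theorem of the alternative, the vectors $\sigma_{ij}(e_i+e_j)$, one for each edge, have a vanishing linear combination with positive coefficients. Thus $\Sigma$ has a realization in $L(G)$. Such realizations form an open subset of $L(G)$, so by Theorem 3.4 one of them has rank $n-1$. Apply Theorem 3.5 with $E=[\,|\sigma_{ij}|\,]$.

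*Necessity*: Let $A=A^T>0$. The graph of $A^{-1}$ is connected, since $A$ is irreducible. Every row of $A^{-1}$ is nonzero and orthogonal to a column of $A$, so it contains a negative element. Apply Theorem 3.2. ∎

**THEOREM 4.2.** *Let $\Sigma$ be a symmetric sign pattern, and let $Z$ be the set of rows containing a negative element. The following are equivalent:*

(i) *$\Sigma$ is the pattern of the inverse of a strictly copositive matrix.*

(ii) *$\sigma_{ii}=1$ for all $i\notin Z$, and no component of $\Sigma_{ZZ}$ has a split, a bottleneck, or a net.*

(iii) *$\sigma_{ii}=1$ for all $i\notin Z$, and every component of $\Sigma_{ZZ}$ is the pattern of the inverse of a positive symmetric matrix.*

*Proof.* (i) ⇒ (ii): Let $B$ be a realization with a strictly copositive inverse. By repeated use of Theorem 3.1, $b_{ii}>0$ for $i\notin Z$, and $B_{ZZ}$ has a strictly copositive inverse. The same is then true of each direct summand of $B_{ZZ}$. By symmetry all negative elements of $B$ lie in $B_{ZZ}$, so every row of every summand contains one. Apply Theorem 3.2.

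(ii) ⇒ (iii): A component of order one would be $[-1]$, which has a split. So Theorem 4.1 applies to every component.

(iii) ⇒ (i): Take the direct sum of the given realizations and an identity matrix on $V\setminus Z$. Its inverse is strictly copositive. Adding $\varepsilon\Sigma$, with $\varepsilon>0$ small, preserves this property and produces the pattern $\Sigma$. ∎

**EXAMPLE 4.1.** The pattern

$$\begin{bmatrix}1&1&1&-1\\1&1&-1&1\\1&-1&-1&-1\\-1&1&-1&-1\end{bmatrix}$$

has both signs in every column and no zero element, so it passes the three tests of [14] recalled in the Introduction. It is excluded by the split $(1,1,-1,-1)$.

**REMARK 4.1.** Fiedler and Grone [4] proved that a fully indecomposable pattern of order $n\geqslant2$ belongs to the inverse of some positive matrix, not necessarily symmetric, if and only if some matrix with that pattern has zero row and column sums. Patterns without zeros had been treated in [7].

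For a symmetric fully indecomposable $\Sigma$, their condition says exactly that there is no split. One direction was seen in the proof of Theorem 4.1. For the other, add the given matrix to its transpose to obtain a realization $B$ with $Be=0$. For a split $d$, the nonnegative terms $(d_i+d_j)b_{ij}$ sum to zero, so $d_i=-d_j$ on every edge. The graph is then bipartite, and a larger side is a bottleneck, contrary to Remark 3.2. Thus the absence of a net is precisely the additional condition imposed by symmetry.

The next example shows that this condition is not redundant.

**EXAMPLE 4.2.** Let $\Sigma$ be the pattern of

$$\begin{bmatrix}
0&1&0&-1&1&-1&0\\
1&0&-1&0&1&-1&0\\
0&-1&0&1&0&0&0\\
-1&0&1&0&0&0&0\\
1&1&0&0&0&0&-2\\
-1&-1&0&0&0&0&2\\
0&0&0&0&-2&2&0
\end{bmatrix}.$$

The graph contains the spanning odd cycle $1,4,3,2,5,7,6$, so it is connected and has no bottleneck. The row and column sums are zero. By [4], $\Sigma$ is the pattern of the inverse of a positive matrix. However,

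$$N_1=\{1,3\},\quad T_1=\{4\},\quad N_2=\{2\},\quad T_2=\varnothing,\quad N_3=\{5,6\},\quad T_3=\{7\}$$

is a net. Hence no positive symmetric matrix, and indeed no strictly copositive matrix, has an inverse with this pattern.

**REMARK 4.2.** Roy and Xue [12], extending Fiedler [3], described the possible positions of the negative elements in the inverse of an irreducible nonnegative pd matrix. Shaked-Monderer [13] treats sign patterns of inverse doubly nonnegative and inverse completely positive matrices. In those settings the inverse has a positive diagonal, so bottlenecks and nets do not arise.

**REMARK 4.3.** If $\Sigma$ has no zero element, it is the pattern of the inverse of a copositive matrix if and only if $\Sigma_{ZZ}$ has no split. Indeed, $A$ may be replaced by the strictly copositive matrix $A+\varepsilon I$, and there are no nonempty independent sets. Patterns with zeros behave differently; see Theorem 5.2.

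We pass to tables. Fix $R\subset V$ and $S=V\setminus R$. A *table pattern* is a sign pattern $\Gamma=[\gamma_{ij}]$ with $\Gamma_{RR}$ and $\Gamma_{SS}$ symmetric and $\Gamma_{RS}=-\Gamma_{SR}^T$.

**THEOREM 4.3.** *A table pattern $\Gamma$ equals $\operatorname{sgn}\mathscr P_RA$ for some strictly copositive $A$ with $A_{RR}$ nonsingular if and only if $\Gamma_{RR}$ satisfies the conditions of Theorem 4.2 and*

$$\Gamma_{i,R+i}\text{ contains a positive element for every }i\in S. \tag{4.1}$$

*If (4.1) holds, any realization of $\Gamma_{RR}$ with a strictly copositive inverse may be prescribed as $A_{RR}^{-1}$.*

*Proof.* *Sufficiency*: Let $C_{RR}$ be such a realization. For each $i\in S$, select one $r\in R+i$ with $\gamma_{ir}=1$. Put $c_{ir}=1$, and put $c_{ri}=-1$ if $r\ne i$. Let all other elements outside $C_{RR}$ be zero.

For $x\geqslant0$, the vector $w$ in (2.2) is nonnegative, and both terms of $x^TAx$ are nonnegative. If both vanish, then $w=0$, and $x_i=0$ whenever $i\in S$ and $c_{ii}=1$. These equations force $x=0$, so $A$ is strictly copositive. Now add $\varepsilon\gamma_{ij}$, with $\varepsilon>0$ small, to every element outside $C_{RR}$.

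*Necessity*: The matrix $A_{RR}$ is strictly copositive. If $C_{i,R+i}\leqslant0$ for some $i\in S$, take $x_S=e_i$ and $x_R=-C_{iR}^T\geqslant0$. Then (2.2) gives $x^TAx=c_{ii}\leqslant0$, a contradiction. ∎

**DEFINITION 4.1.** A *chain* of a table pattern $\Gamma$ is a nonempty sequence $U=(i_1,\dots,i_k)$ of distinct elements of $S$ such that

(i) $\Gamma_{UU}\leqslant0$;

(ii) for every $r\in R$, the first nonzero term of $\gamma_{i_1r},\dots,\gamma_{i_kr}$, if there is one, is negative.

Every nonempty initial segment of a chain is a chain.

**THEOREM 4.4.** *Let $\Gamma$ be a table pattern with $\gamma_{rr}=1$ for all $r\in R$. There is a matrix $A$, with $A_{RR}$ pd and $\operatorname{sgn}\mathscr P_RA=\Gamma$, which is*

(i) *strictly copositive if and only if there is no chain;*

(ii) *copositive-plus if and only if $\Gamma_{US}=0$ for every chain $U$;*

(iii) *copositive if and only if there is no pair consisting of a chain $U$ and an index $j\in S$ such that $0\ne\Gamma_{Uj}\leqslant0$.*

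*Proof.* *Sufficiency*: Note first that $\Gamma_{RR}$ has a pd realization, obtained by taking a large diagonal.

(i): The absence of chains of length one is (4.1), so Theorem 4.3 applies.

(ii): By (i) we may assume that a chain exists. Let $U$ be a chain to which no index can be appended. Put

$$R'=\{r\in R:\Gamma_{Ur}=0\},\qquad S'=S\setminus U.$$

Since $\Gamma_{US}=0$, any $i\in S'$ with $\Gamma_{i,R'+i}\leqslant0$ could be appended to $U$. So there is no such $i$. By (i), the restriction of $\Gamma$ to $R'\cup S'$ is the pattern of a table $C'=\mathscr P_{R'}A'$, with $A'$ strictly copositive and $C'_{R'R'}$ pd. Extend $C'$ to a table $C=\mathscr P_RA$ with pattern $\Gamma$, taking the diagonal elements on $R\setminus R'$ so large that $C_{RR}$ is pd.

Let $x\geqslant0$, and let $x'$ be its restriction to $R'\cup S'$. We have $C_{UR'}=0$ and $C_{US}=0$, and

$$w^TC_{RR}^{-1}w=\max_v\,(2w^Tv-v^TC_{RR}v)\geqslant w_{R'}^TC_{R'R'}^{-1}w_{R'}.$$

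Hence (2.2) yields $x^TAx\geqslant x'^TA'x'\geqslant0$. If $x^TAx=0$, then $x'=0$, so that $C_{SS}x_S=0$ and therefore $w=0$. By (2.2), $Ax=0$.

(iii): Choose a pd realization $C_{RR}$, scaled so that $w^TC_{RR}^{-1}w\geqslant w^Tw$ for all $w$. In $C_{SR}$, give the positive elements the value $2$ and the negative ones the value $-1/n$. In $C_{SS}$, use the values $1$ and $-1/n^2$.

Suppose that $x\geqslant0$ and $x^TAx<0$. Then

$$\mu=\max\{x_ax_j:\ a,j\in S,\ \gamma_{aj}<0\}$$

exists and is positive. Let it be attained at $a,j$ with $x_a\geqslant x_j$. The negative terms of $x_S^TC_{SS}x_S$ sum to at least $-\mu$. Consequently,

$$w_r^2<\mu\quad(r\in R),\qquad x_ix_l<\mu\quad(i,l\in S,\ \gamma_{il}>0). \tag{4.2}$$

Let $U$ consist of the $i\in S$ with $x_i\geqslant x_a$, in order of nonincreasing $x_i$. For $i\in U$ and $l\in U+j$ we have $x_ix_l\geqslant\mu$. So (4.2) gives $\Gamma_{UU}\leqslant0$ and $\Gamma_{Uj}\leqslant0$. Also $\Gamma_{Uj}\ne0$, since $a\in U$.

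Suppose that the first nonzero element in column $r$ of $\Gamma_{UR}$ is positive and lies in row $i$. Then every $l\in S$ with $\gamma_{lr}<0$ has $x_l\leqslant x_i$, and so

$$w_r=x_r+\sum_{l\in S}c_{lr}x_l\geqslant2x_i-x_i\geqslant x_a\geqslant\sqrt\mu,$$

contrary to (4.2). Thus $U$ is a chain, and $U,j$ is a pair excluded by the hypothesis. Hence $A$ is copositive.

*Necessity*: Let $C=\mathscr P_RA$ have pattern $\Gamma$, and let $U=(i_1,\dots,i_k)$ be a chain. Put $x_{i_t}=\varepsilon^t$, $x_{S\setminus U}=0$, and $x_R=-C_{UR}^Tx_U$. For small $\varepsilon>0$ we have $0\ne x\geqslant0$ by Definition 4.1(ii). Since $w=0$, (2.2) gives

$$x^TAx=x_U^TC_{UU}x_U\leqslant0,\qquad(Ax)_S=C_{SU}x_U.$$

So $A$ is not strictly copositive. If $\Gamma_{US}\ne0$, then $Ax\ne0$ for small $\varepsilon$, and $A$ is not copositive-plus. If $0\ne\Gamma_{Uj}\leqslant0$, then $(Ax)_j<0$, and $A$ is not copositive by (2.1). ∎

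We now compare Theorem 4.4 with the outer criteria. For chains of length one, the obstructions in (i), (ii), and (iii) are exactly the row conditions of [14, Theorems 4.2, 4.3, and 4.1], respectively. Since every chain begins with a chain of length one, the row condition for strict copositivity already uses all the information in the signs of the table. The other two row conditions do not.

**EXAMPLE 4.3.** For $R=\{1\}$, consider

$$A=\begin{bmatrix}1&-1&2\\-1&1&-2\\2&-2&3\end{bmatrix},\qquad \mathscr P_RA=\begin{bmatrix}1&1&-2\\-1&0&0\\2&0&-1\end{bmatrix}.$$

The only chain of length one is $(2)$, and $\Gamma_{2S}=0$. Thus the row conditions, applied to this table, exclude neither copositivity nor the copositive-plus property. The chain $(2,3)$ with $j=3$ excludes both. Indeed, $x=(0,2,1)$ gives $x^TAx=-1$.

## 5. ADDITIONAL RESULTS

Deciding the copositivity of a given rational matrix is co-NP-complete [10]. For sign patterns, the complexity depends on the class.

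**THEOREM 5.1.** *The conditions of Theorems 4.1, 4.2, 4.3, and 4.4(i)–(ii) can be tested in polynomial time.*

*Proof.* By Remark 3.1, splits can be detected by linear programming. Term ranks are computed by bipartite matching. This permits us to test full indecomposability, and hence to detect bottlenecks in a connected graph, and to test each triple for being forbidden. If there is no bottleneck, a net produces a forbidden triple, by the proof of Theorem 3.2(iii). Conversely, a forbidden triple excludes the pattern, by Theorem 3.2(ii). So nets may be replaced by forbidden triples in Theorems 4.1 and 4.2. Condition (4.1) is checked by inspection.

For Theorem 4.4(ii), start from the empty sequence and append indices, in any order, as long as the result is a chain. If no index can be chosen, the pattern occurs by Theorem 4.4(i). Otherwise let $U$ be the final chain. If $\Gamma_{US}\ne0$, the pattern is excluded. If $\Gamma_{US}=0$, it occurs, because the sufficiency proof uses only this one chain. ∎

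**THEOREM 5.2.**

(i) *It is co-NP-complete to decide whether a table pattern equals $\operatorname{sgn}\mathscr P_RA$ for some copositive $A$ with $A_{RR}$ pd.*

(ii) *It is co-NP-hard to decide whether a symmetric sign pattern is the pattern of the inverse of a copositive matrix.*

*Proof.* (i): Membership in co-NP follows from Theorem 4.4(iii). For hardness we use the satisfiability problem [5]. Given a formula in conjunctive normal form, let $R$ be its set of clauses. Let $S$ consist of the literals $l,\bar l$ of all its variables and one further index $0$. Put $\Gamma_{RR}=I$ and

$$\gamma_{00}=-1,\qquad\gamma_{l\bar l}=1,\qquad\gamma_{0r}=1\quad(r\in R),\qquad\gamma_{lr}=-1\quad(l\text{ occurs in }r).$$

All other elements of $\Gamma_{SS}$ and $\Gamma_{SR}$ are zero.

The only negative element of $\Gamma_{SS}$ is $\gamma_{00}$, and column $0$ of $\Gamma_{SS}$ is nonpositive. Hence a pair as in Theorem 4.4(iii) exists if and only if some chain contains $0$. In such a chain, the literals preceding $0$ include no complementary pair and meet every clause. Conversely, the true literals of a satisfying assignment, followed by $0$, form a chain. Thus $\Gamma$ occurs for a copositive matrix if and only if the formula is unsatisfiable.

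(ii): With the same $\Gamma$, put

$$\Sigma=\begin{bmatrix}I&0&\Gamma_{RS}\\0&0&I\\ \Gamma_{RS}^T&I&-\Gamma_{SS}\end{bmatrix}.$$

A positive diagonal congruence does not affect the copositivity of the inverse. Up to such a congruence on the second block, the realizations of $\Sigma$ are the matrices $B$ below, where $C=\mathscr P_RA$ ranges over the tables with pattern $\Gamma$. In each of these tables $C_{RR}$ is diagonal and pd. Multiplication verifies that

$$B=\begin{bmatrix}C_{RR}&0&C_{RS}\\0&0&I\\C_{RS}^T&I&-C_{SS}\end{bmatrix}\quad\text{has}\quad B^{-1}=\begin{bmatrix}A_{RR}&A_{RS}&0\\A_{SR}&A_{SS}&I\\0&I&0\end{bmatrix}.$$

The latter matrix is copositive if and only if $A$ is. So the reduction in (i) applies. ∎

Thus, unless P = NP, neither the outer test [14, Theorem 4.1] nor the column test [14, Theorem 3.4] can be extended to a polynomial-time test that rejects exactly the patterns impossible for copositive matrices.

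We close with a quantitative form of [14, Theorem 5.5].

**THEOREM 5.3.** *Let $A$ be a nonsingular strictly copositive matrix of order $n\geqslant1$ whose inverse has zero diagonal. Then $A^{-1}$ has at least $2n+2$ nonzero elements. For every $n\geqslant5$, equality holds for some positive symmetric $A$. For $n=4$, all twelve off-diagonal elements of $A^{-1}$ are nonzero.*

*Proof.* By Theorem 3.2, no component of the graph of $A^{-1}$ has a bottleneck or a net. There are no loops, so every vertex has at least two neighbors. Hence a component has at least as many edges as vertices, with equality only for a cycle. An even cycle has a bottleneck. The odd cycle $1,\dots,2k+1$ has the net

$$N_1=\{1,3,\dots,2k-1\},\quad T_1=\{2,4,\dots,2k-2\},\quad N_2=\{2k\},\quad N_3=\{2k+1\},$$

with $T_2=T_3=\varnothing$. So there are at least $n+1$ edges. If $n=4$, two nonadjacent vertices would form a bottleneck.

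For $n\geqslant5$, put $k=n-5$. Take a path $p_0,\dots,p_k$, and attach triangles $p_0aa'$ and $p_kcc'$. Define a symmetric matrix $B$ on these $n+1$ edges by

$$b_{aa'}=-1,\qquad b_{ap_0}=b_{a'p_0}=1,\qquad b_{p_{t-1}p_t}=2(-1)^t\quad(1\leqslant t\leqslant k),$$

$$b_{cc'}=(-1)^k,\qquad b_{cp_k}=b_{c'p_k}=-(-1)^k.$$

Then $Be=0$. If $Bv=0$, rows $a,a'$ give $v_a=v_{a'}=v_{p_0}$. Rows $p_0,\dots,p_{k-1}$ then show that $v$ is constant along the path, and rows $c,c'$ give $v_c=v_{c'}=v_{p_k}$. So $e$ spans the null space. Theorem 3.5, with $E$ the adjacency matrix of the graph, supplies the required $A$. ∎

In particular, the $4\times4$ example at the end of [14] has the only zero pattern possible for a zero-diagonal inverse of that order.
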